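\documentclass[a4paper,12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\let\eps\varepsilon
\newcommand*{\defeq}{:=}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\Ot}{\widetilde{O}}
\newcommand*{\Ccal}{\mathcal{C}}
\newcommand*{\scl}[2]{#1^{\langle #2\rangle}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tot}{tot}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\title{Approximating Perron Roots and Nash Equilibria of Irreducible Games
Repeated Until Collision\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength{\parskip}{0.2em}

\begin{abstract}
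In a \emph{Repeated-Until-Collision} (RUC) game, two players repeat a matrix game until they choose the same action.
Murhekar and Sharma showed that when the payoff matrices are non-negative and irreducible, their Perron vectors form a Nash equilibrium.
These vectors can have exponentially small entries, which a player cannot afford to ignore,
and the known fast algorithms for them are fast only under assumptions on a spectral gap or a condition number.

We show that no such assumption is needed.
For irreducible $n \times n$ payoff matrices with $m$ non-zero entries of $b$ bits each,
we give a randomized algorithm that finds an $\eps$-approximate Nash equilibrium
using $m \cdot \poly(b, \log(n/\eps))$ arithmetic operations in expectation.
The underlying result is an algorithm that approximates the spectral radius of
\emph{every} non-negative matrix to a factor of $1+\eps$
using $(m+n) \cdot \poly(b, \log(n/\eps))$ expected operations.
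This removes the dependence on the eigenvector condition number from the bound of
Ahmadinejad, Jambulapati, Saberi, and Sidford.
Our approach carries the scaling method for negative-weight shortest paths over
from minima over paths to sums over walks.
\end{abstract}

\section{Introduction}

Finding a Nash equilibrium (NE) of a bimatrix game is PPAD-hard, even when the payoff matrices are sparse \cite{CDT}.
It is therefore of interest to identify natural classes of non-zero-sum games that can be solved quickly,
ideally in little more than the time needed to read the input.

Murhekar and Sharma \cite{MS} introduced a promising class, the \emph{Repeated-Until-Collision} (RUC) games.
Such a game is specified by non-negative $n \times n$ matrices $A$ and $B$.
In every round, a \emph{max player} chooses an action $i$ and a \emph{min player} simultaneously chooses an action $j$.
The former gains $A_{i,j}$, the latter pays $B_{i,j}$, and play stops after the first round with $i = j$.
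Each player cares about her expected total.
One may think of a smuggler and an inspector who choose among $n$ locations every day until they meet.
When $A$ and $B$ are irreducible, there is an NE in which the min player always samples from the
Perron vector of $A$, and the max player from that of $B^T$ \cite{MS}.
The payoffs are the spectral radii, or \emph{Perron roots}, $\rho(A)$ and $\rho(B)$.

\subparagraph{Computing equilibria.}
One of the questions that motivate \cite{MS} is whether equilibria can be computed efficiently.
That paper shows that it suffices to approximate every entry of the Perron vectors to small \emph{relative} error,
and suggests the power method, whose iteration count grows with the inverse of the spectral gap.

Small absolute error is not enough.
If the min player rounds any probability down to zero, irreducibility gives the max player an action that scores forever.
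Yet the probabilities can be tiny.
If $A_{i,i+1} = 4$, $A_{i+1,i} = 1$, and all other entries are zero,
the Perron vector is proportional to $2^{-i}\sin(\pi i/(n+1))$.

Tiny entries are also the obstacle for the algorithm of Ahmadinejad, Jambulapati, Saberi, and Sidford \cite{AJSS}.
It approximates the Perron root in time nearly linear in the number of non-zero entries,
multiplied by a polynomial in the logarithm of the ratio between the largest and smallest entries of the Perron vectors.
As the example shows, this logarithm can be $\Omega(n)$ for matrices with small integer entries.
This leaves the following question.
\begin{quote}
\textit{Can the Perron root of every non-negative matrix, and an equilibrium of every irreducible RUC game,
be approximated to high accuracy in nearly linear time?}
\end{quote}

\subsection{Our Results}

We answer both parts affirmatively, even for floating-point inputs.

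\begin{definition}
A \emph{$b$-bit float} is a number $(p/q)2^e$, where $p \ge 0$, $q \ge 1$, and $e$ are integers of absolute value less than $2^b$.
\end{definition}

As in \cite{AJSS}, running time counts arithmetic operations.
Our algorithms call the linear system solver of \cite{AJSS,CKK} as a black box.
Outside these calls, they use only floats whose length is polynomial in $b$ and the logarithmic terms of the running time.
Strategies are output as vectors of positive weights.

\begin{theorem}
\label{thm:game}
Let $A$ and $B$ be irreducible non-negative $n \times n$ matrices with $m$ non-zero entries in total, all $b$-bit floats,
and let $\eps \in (0,1)$.
A randomized algorithm with expected running time $m \cdot \poly(b, \log(n/\eps))$ finds stationary strategies
that form an $\eps$-approximate NE of the RUC game $(A,B)$, against all history-dependent deviations.
\end{theorem}

The algorithm does not try to approximate the exact equilibrium.
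It looks for a vector that satisfies each coordinate of the eigenvalue equation to small relative error.
Our main technical result is that such a vector can always be found quickly.

\begin{theorem}
\label{thm:perron}
Let $A$ be an irreducible non-negative $n \times n$ matrix with $m \ge 1$ non-zero entries, all $b$-bit floats, and let $\eps \in (0,1)$.
A randomized algorithm with expected running time $m \cdot \poly(b, \log(n/\eps))$
finds a number $\alpha$ and a positive vector $y$ such that
\[ \alpha y_i \le (Ay)_i \le (1+\eps)\alpha y_i \quad\text{for all } i. \]
In particular, $\alpha \le \rho(A) \le (1+\eps)\alpha$.
\end{theorem}

The output is always correct, and $y$ is the exact Perron vector of a matrix that is entrywise within a factor of $1+\eps$ of $A$.
We record three consequences.
For irreducible $A$ with $n \ge 2$, let $\gap(A)$ be the minimum of $|1 - \lambda/\rho(A)|$ over the eigenvalues $\lambda \neq \rho(A)$.

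\begin{theorem}
\label{thm:conseq}
Let $A$ be a non-negative $n \times n$ matrix with $m$ non-zero entries, all $b$-bit floats, and let $\eps, g \in (0,1)$ be given.
\begin{enumerate}
\item $\rho(A)$ can be approximated to a factor of $1+\eps$ in expected time $(m+n)\poly(b, \log(n/\eps))$.
\item If $A$ is irreducible and $\gap(A) \ge g$, then every entry of its Perron vector can be computed
to relative error $\eps$ in expected time $m\poly(b, \log(n/(\eps g)))$.
\item If $\rho(A) \le 1-g$ and $q$ is a non-negative vector of $b$-bit floats, then with high probability,
every entry of $(I-A)^{-1}q$ can be computed to relative error $\eps$ in time $(m+n)\poly(b, \log(n/(\eps g)))$.
\end{enumerate}
\end{theorem}

Part 2 provides the entrywise approximation of the exact equilibrium that is used in \cite{MS},
with only polylogarithmic dependence on the gap.
Part 3 does not assume that $I - A$ is diagonally dominant.

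\subparagraph{Techniques.}
Theorem~\ref{thm:perron} contains negative cycle detection as a special case.
Given a strongly connected digraph with integer weights $w_{i,j}$,
put $A_{i,j} \defeq 2^{-n\lceil\log_2 4n\rceil w_{i,j}}$ on its edges.
A negative cycle gives $\rho(A) \ge 4n$.
If there is none, shortest-path potentials scale all entries to at most 1, so $\rho(A) \le n$.

This suggests starting from the nearly linear time algorithms for negative-weight shortest paths \cite{BNW,Li}.
Those algorithms reason about one path at a time, whereas $\rho(A)$ is determined by sums over exponentially many walks.
We measure distances through these sums, and in Section~\ref{sec:split} we give a decomposition for the resulting distance.
Section~\ref{sec:entry} builds the subroutine that takes the place of Dijkstra's algorithm.
The main step is in Section~\ref{sec:perron}.
There we show that the unknown Perron vector varies little on sets of small diameter,
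and deduce that polylogarithmically many passes over the decomposition account for almost all of the weight of the walks.
This lets us repeatedly improve a diagonal scaling of $A$.
Section~\ref{sec:games} returns to RUC games.

\subsection{Related Work}

Cohen et al.\ \cite{CKP,CKK} gave nearly linear time solvers for directed Laplacian systems, with normwise error guarantees.
Ahmadinejad et al.\ \cite{AJSS} extended them to M-matrices and Perron vectors, and theirs is the result closest to ours.
Fast high-accuracy algorithms have also been studied for the $p \to q$ norms of non-negative matrices \cite{PS},
which do not determine the spectral radius of an asymmetric matrix.

Ghadiri, Nguyen, and Yang \cite{GNY} studied entrywise approximation for diagonally dominant systems,
and introduced the idea of recovering the entries of a solution under a decaying threshold.
For directed systems, their algorithm takes $\Ot(mn^{1+o(1)})$ bit operations.
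Farfan, Ghadiri, and Yang \cite{FGY} obtained almost linear time for symmetric systems,
using a low-diameter cover for a distance defined by the inverse matrix.
A similar distance is known in probability theory as the Green metric \cite{BB}.
Section~\ref{sec:entry} adapts these ideas to directed graphs, using residual pushes in the style of \cite{ACL}.

Bernstein, Nanongkai, and Wulff-Nilsen \cite{BNW} solved negative-weight shortest paths in nearly linear time
by combining scaling with a recursion on the diameter.
Li \cite{Li} and Haeupler, Jiang, and Saranurak \cite{HJS} derandomized this using overlapping pieces.
The three-set form of our decomposition, and the shape of the recursion in Section~\ref{sec:perron}, are taken from \cite{Li}.
Li grows balls locally, which we cannot do for our distance.
We instead use sampling and a binary search over a random order, as in Ashvinkumar et al.\ \cite{ABC},
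and bound the overlap by counting prefix minima, as in Cohen \cite{Cohen}.

\section{Preliminaries}
\label{sec:prelims}

\subparagraph{Notation.}
All matrices denoted by a single letter are non-negative. We assume $n \ge 2$, since the case $n=1$ is trivial.
\begin{enumerate}
\item $V \defeq \{1, \ldots, n\}$. Logarithms are in base 2. Inequalities between vectors or matrices are entrywise.
\item $\one$ is the all-ones vector and $\one_S$ is the indicator vector of $S$.
\item $M[C]$ is the principal submatrix of $M$ on the set $C$, and $\tot(M)$ is the sum of the entries of $M$.
\item For a positive vector $y$, the \emph{scaling} $\scl{M}{y}$ has entries $M_{u,v}y_v/y_u$.
It has the same eigenvalues as $M$, and its row sums are $(My)_u/y_u$.
\item A vector $x$ is a \emph{$\xi$-approximation} of $x^* \ge 0$ if $|x - x^*| \le \xi x^*$.
\item $\vol(v)$ is one plus the number of non-zero entries in row $v$ and column $v$ of the input matrix $A$,
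and $\vol(X) \defeq \sum_{v \in X}\vol(v)$.
Every matrix on $X \subseteq V$ that our algorithms store has the sparsity pattern of $A[X]$ or its transpose, and so has size $O(\vol(X))$.
\end{enumerate}

\subparagraph{RUC games.}
A strategy is a possibly randomized rule for choosing an action given the history.
The players randomize independently.
The \emph{stationary} strategy given by a probability vector $y$ draws a fresh sample from $y$ in each round.
Let $e^{(A)}(f,f')$ and $e^{(B)}(f,f')$ be the expected total score and cost
when the max player uses $f$ and the min player uses $f'$.
Following \cite{MS}, $(x,y)$ is an \emph{$\eps$-approximate NE} if for all strategies $f$ and $f'$,
\[ e^{(A)}(f,y) \le (1+\eps)e^{(A)}(x,y) \quad\text{and}\quad e^{(B)}(x,f') \ge e^{(B)}(x,y)/(1+\eps). \]

\subparagraph{Perron--Frobenius theory.}
A matrix $M$ on $V$ is \emph{irreducible} if the digraph of its positive entries is strongly connected.
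Then $\rho(M)$ is a simple eigenvalue with a positive eigenvector, called the \emph{Perron vector} when its entries sum to 1.
Moreover, $\alpha y \le My \le \beta y$ with $y > 0$ implies $\alpha \le \rho(M) \le \beta$ \cite{Meyer}.
Let $\mu$ be the smallest positive entry of $M$. Then $\rho(M) \ge \mu$, and following a path from $u$ to $v$ shows that
\begin{equation}
\label{eq:spread}
y > 0 \text{ and } My \le \lambda y \quad\implies\quad y_v \le (\lambda/\mu)^n y_u \text{ for all } u, v.
\end{equation}

\subparagraph{Walks.}
A \emph{walk} of length $\ell \ge 0$ is a sequence of vertices $v_0, \ldots, v_\ell$.
Its \emph{weight} under $M$ is $\prod_{i=1}^{\ell} M_{v_{i-1},v_i}$.
If $\rho(M) < 1$, let $G_M \defeq (I-M)^{-1} = \sum_{\ell \ge 0}M^\ell$.
Then $G_M(u,v)$ is the total weight of the walks from $u$ to $v$.
We pad $G_{M[C]}$ with zeros when convenient.

\begin{definition}
For $\kappa \ge 2$, a matrix $M$ is \emph{$\kappa$-transient} if $\rho(M) < 1$ and $\tot(G_M) \le \kappa$.
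\end{definition}

This property passes to transposes and principal submatrices, and it forces the dimension to be at most $\kappa$.
A matrix on $X \subseteq V$ with row sums at most $1-\gamma$ is $(n/\gamma)$-transient.
The following is the only advanced algorithm that we use without proof.

\begin{theorem}[{\cite[Theorem 2]{AJSS}}, with the solver of \cite{CKK}]
\label{thm:box}
Let $M$ be a $\kappa$-transient matrix on $X$ with $m'$ non-zero entries, let $q \in [0,1]^X$, and let $\tau, p \in (0,1/2)$.
Given $\kappa$, with probability at least $1-p$ one can compute $x$ with $\|x - G_Mq\|_\infty \le \tau$
in time $(m' + |X|)\poly(\log(\kappa/(\tau p)))$.
\end{theorem}

The statement in \cite{AJSS} assumes bounds on the row and column sums of $G_M$,
and makes the expected Euclidean norm of the residual $q - (I-M)x$ small.
The form above follows by repeating the algorithm, keeping the smallest residual, and multiplying that residual by $G_M$.
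Since the error is additive, the inputs can first be rounded down to $O(\log(\kappa/\tau))$ binary places.

\subparagraph{Conventions on computation.}
Let $L \defeq b + \lceil\log(n/\eps)\rceil$. The notation $\Ot$ hides factors of $\poly(L)$.
A number is \emph{short} if it is a $\poly(L)$-bit float,
and \emph{mild} if it also lies between $2^{-\poly(L)}$ and $2^{\poly(L)}$.
Note that a short number can be doubly exponentially small.
Sums of short numbers can be rounded, up or down, to any mild relative error.

\emph{With high probability} (w.h.p.) means with failure probability at most $2^{-cL}$, for a constant $c$ of our choice.
We make $\Ot(m+n) \le 2^{O(L)}$ randomized calls in all, so by a union bound we may assume that they all succeed.
A subroutine that exceeds its bound on time or on the length of its numbers is aborted.

\section{Decomposing Sums over Walks}
\label{sec:split}

In this section, we show how to sum the walks that pass through a sequence of sets in order.
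We then construct three sets for which these walks carry almost all of the weight.

\subsection{Pushes and Sweeps}

Let $\rho(M) < 1$. To compute $G_Mq$, we maintain an \emph{estimate} $x$ and a \emph{residual} $r$, initially $0$ and $q$.

\begin{definition}[push]
A \emph{push} on a set $C$ computes $z \defeq G_{M[C]}r$, adds $z$ to $x$,
and replaces $r$ by the vector $T_Cr$ that is $0$ on $C$ and equals $r + Mz$ outside $C$.
A \emph{sweep} over $\Ccal = (C_1, \ldots, C_k)$ pushes on $C_k, C_{k-1}, \ldots, C_1$, in this order.
\end{definition}

Since $T_Cr = r - (I-M)z$, a push preserves $x + G_Mr$.
Both $z$ and $T_Cr$ are non-negative linear functions of $r$.
Let $T_{\Ccal} \defeq T_{C_1}\cdots T_{C_k}$.

\begin{definition}
A walk \emph{follows} $\Ccal$ if its vertex sequence can be cut into $k$ consecutive blocks, possibly empty,
with block $i$ contained in $C_i$.
Let $N_M(\Ccal)$ be the matrix whose $(u,v)$ entry is the total weight of the walks from $u$ to $v$ that do not follow $\Ccal$.
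\end{definition}

\begin{lemma}
\label{lem:sweep}
$N_M(\Ccal) = G_MT_{\Ccal}$. Consequently,
\begin{enumerate}
\item a sweep over $\Ccal$ starting from $(x,r) = (0,q)$ ends with $x = G_Mq - N_M(\Ccal)q$;
\item $T_{\Ccal} \le N_M(\Ccal) \le G_M$;
\item if $\Ccal^j$ denotes $\Ccal$ repeated $j$ times, then $\tot(N_M(\Ccal^j)) \le \tot(N_M(\Ccal))^j$.
\end{enumerate}
\end{lemma}
\begin{proof}
$T_C(u,v)$ is the total weight of the walks from $u$ to $v$ whose first vertex is outside $C$ and whose other vertices, if any, are in $C$.
Given a walk, delete its longest suffix contained in $C_k$, then the longest suffix of the remainder contained in $C_{k-1}$, and so on.
The walk follows $\Ccal$ iff nothing is left at the end.
If something is left, cutting at the last surviving vertex of each step writes the walk as an arbitrary walk
followed by walks counted by $T_{C_1}, \ldots, T_{C_k}$.
Conversely, the procedure recovers the pieces of any such concatenation.
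This proves the identity.

Part 1 holds because $x + G_Mr$ is preserved, and part 2 because $G_M \ge I$.
For part 3, we have $G_MT_{\Ccal}^j = N_M(\Ccal)T_{\Ccal}^{j-1} \le N_M(\Ccal)^j$, and $\tot$ is submultiplicative.
\end{proof}

\subsection{Distances and Ball Queries}

Let $M$ be $\kappa$-transient.
Let $F_M(u,v)$ be the total weight of the walks from $u$ to $v$ that visit $v$ only at their end,
and let $d_M(u,v) \defeq -\log F_M(u,v)$.
This distance may be asymmetric, infinite, or negative, none of which affects our arguments.

\begin{lemma}
\label{lem:dist}
For a $\kappa$-transient matrix $M$, the following hold.
\begin{enumerate}
\item $F_M \le G_M \le \kappa F_M$.
\item If $z \ge 0$ and $Mz \le z$, then $F_M(u,v)z_v \le z_u$ for all $u,v$, and $G_Mz \le \kappa z$.
\item $d_M(v,v) = 0$, $d_M(u,w) \le d_M(u,v) + d_M(v,w)$, and $d_M(u,v) \le d_{M[C]}(u,v)$ for $u,v \in C$.
\end{enumerate}
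\end{lemma}
\begin{proof}
Cutting walks at their first visit to $v$ gives
\[ G_M(u,v) = F_M(u,v)G_M(v,v) \quad\text{and}\quad F_M(u,v)G_M(v,w) \le G_M(u,w). \]
The equality gives part 1, since $1 \le G_M(v,v) \le \kappa$.
The inequality gives $F_M(u,v)z_v \le z_u$, since $z = G_M(z - Mz)$ is a non-negative combination of the columns of $G_M$.
Hence $(G_Mz)_u \le z_u\sum_v G_M(v,v) \le \kappa z_u$.
Dividing the inequality by $G_M(w,w)$ gives the triangle inequality.
The other claims are immediate from the definition.
\end{proof}

Write $d \defeq d_M$.
For a set $S$, let $d(S,v) \defeq \min_{s \in S}d(s,v)$ and $\Ball^+(S,a) \defeq \{v: d(S,v) \le a\}$.
Define $\Ball^-(S,a)$ in the same way using distances to $S$.
Fix an integer $\Lambda \ge 6\log\kappa$.
A \emph{ball query} with integer radius $a \ge 0$ and slack $\Lambda$ returns any set $Q^{\pm}(S,a)$ such that
\[ \Ball^{\pm}(S,a) \subseteq Q^{\pm}(S,a) \subseteq \Ball^{\pm}(S,a+\Lambda). \]

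\begin{lemma}
\label{lem:query}
Let $w \defeq G_M^T\one_S$ for an out-ball, and $w \defeq G_M\one_S$ for an in-ball.
If $|\widehat{w}_v - w_v| \le \frac14\max(w_v, 2^{-a})$ for all $v$,
then $\{v: \widehat{w}_v \ge 2^{-a-1}\}$ is a valid answer to the ball query.
\end{lemma}
\begin{proof}
Consider an out-ball; in-balls are handled identically.
By Lemma~\ref{lem:dist} and $|S| \le \kappa$, we have $2^{-d(S,v)} \le w_v \le \kappa^2 2^{-d(S,v)}$.
So $w_v \ge 2^{-a}$ if $d(S,v) \le a$, and $w_v < 2^{-a}/4$ if $d(S,v) > a + \Lambda$.
\end{proof}

\subsection{Splitting a Transient Matrix}

\begin{lemma}
\label{lem:split}
Let $M$ be a $\kappa$-transient matrix on $X \neq \emptyset$.
Let $\Lambda \ge 6\log\kappa$ and $10 \le h \le \poly(L)$ be integers, and let $K \defeq \lceil 2h(1 + \ln n)\rceil$.
Using $\poly(L)$ ball queries of slack $\Lambda$ and radius at most $6K\Lambda$, and $\Ot(\vol(X))$ further time,
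we can w.h.p.\ find sets $X_1, X_2, X_3 \subseteq X$ such that
\begin{enumerate}
\item[(a)] $\vol(X_1) + \vol(X_2) + \vol(X_3) \le (1 + 1/h)\vol(X)$;
\item[(b)] each $X_i$ is labeled either \emph{small}, in which case $\vol(X_i) \le \frac45\vol(X)$,
or \emph{tight}, in which case $d_M(u,v) \le 14K\Lambda$ for all $u, v \in X_i$;
\item[(c)] $\tot(N_M(X_1,X_2,X_3)) \le 2^{-\Lambda/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The idea is that almost no weight lies on walks that move far from a vertex they have already visited.
So a walk that enters a ball stays in a slightly larger one.

Call a walk \emph{tame} if $d(v_i,v_j) \le \Lambda$ for all $i \le j$.
The walks that are not tame have total weight at most
\[ \sum_{u,v:\, d(u,v) > \Lambda}(G_M^T\one)_u\, G_M(u,v)\, (G_M\one)_v \le \kappa^3 2^{-\Lambda} \le 2^{-\Lambda/2}. \]
So for (c), it suffices that every tame walk follows $(X_1,X_2,X_3)$.
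From now on, measure distances in units of $\Lambda$ and volumes in units of $\vol(X)$.
If $U = Q^+(S,a)$ and $W = Q^+(S,a+2)$, then
\begin{equation}
\label{eq:nest}
\Ball^+(S,a) \subseteq U \subseteq \Ball^+(S,a+1) \subseteq \Ball^+(S,a+2) \subseteq W \subseteq \Ball^+(S,a+3).
\end{equation}
By the triangle inequality, a tame walk lies in $W$ from its first visit to $U$ onwards.
For the corresponding in-ball queries, it lies in $W$ up to its last visit to $U$.

Sample $O(L)$ vertices $t$ independently with probability proportional to volume, and query $Q^{\pm}(t,3K)$ for each.
Call $v$ \emph{out-heavy} if $v \in Q^-(t,3K)$ for at least a quarter of the samples, and \emph{out-light} otherwise.
By Hoeffding's inequality, w.h.p.\ every exact ball of radius $3K$ or $3K+1$ around a single vertex
contains a fraction of the samples that is within $1/20$ of its volume. Then
\[ v \text{ out-heavy} \implies \vol(\Ball^+(v,3K+1)) \ge \tfrac15, \]
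\[ v \text{ out-light} \implies \vol(\Ball^+(v,3K)) \le \tfrac13. \]
Define \emph{in-heavy} and \emph{in-light} symmetrically.

\textbf{Case 1: some vertex $c$ is both out-heavy and in-heavy.}
For each $a = 3K + 1 + 3j$ with $0 \le j < K$, query $U = Q^+(c,a)$ and $W = Q^+(c,a+2)$.
By \eqref{eq:nest}, the $K$ sets $W \setminus U$ are disjoint, so we can choose a pair with $\vol(W \setminus U) \le 1/K$.
Choose a pair $U' \subseteq W'$ of in-ball answers in the same way. Let
\[ X_1 \defeq X \setminus U, \qquad X_2 \defeq W \cap W', \qquad X_3 \defeq W \setminus U'. \]
Their volumes sum to at most $1 + 2/K \le 1 + 1/h$.
The sets $X_1$ and $X_3$ are small, since $U$ and $U'$ have volume at least $1/5$.
The set $X_2$ is tight, since $d(u,v) \le d(u,c) + d(c,v) \le 2(6K+1) \le 14K$ for $u,v \in X_2$.
A tame walk lies in $X_1$ until it first visits $U$, and the rest of it lies in $W$.
That rest lies in $X_2$ up to its last visit to $U'$, and in $X_3$ afterwards.

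\textbf{Case 2: there is no such vertex.}
Then the out-light vertices or the in-light vertices have volume at least $1/2$.
Assume the former; otherwise, reverse all distances and the order of the output sets.
List the out-light vertices in a uniformly random order $s_1, s_2, \ldots$, and let $S_i \defeq \{s_1, \ldots, s_i\}$.
For each $0 \le j < K$, use binary search to find an index $i = i(j)$ whose query answers satisfy
\[ \vol(Q^+(S_{i-1},3j)) < \tfrac13 \le \vol(Q^+(S_i,3j)). \]
This needs no monotonicity, since the volume is $0$ for the empty prefix and at least $1/2$ for the whole list.
Let $U_j$ be the answer on the right, let $W_j \defeq Q^+(S_i,3j+2)$, and define the shell
$R_j \defeq \{v: 3j < d(S_{i(j)},v) \le 3j+3\}$.
Since $s_i$ is out-light, $\vol(\Ball^+(S_i,3j)) \le 2/3$. So by \eqref{eq:nest},
\[ W_j \setminus U_j \subseteq R_j \quad\text{and}\quad \vol(W_j) \le \tfrac23 + \vol(R_j). \]

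However the indices $i(j)$ are chosen, the number of shells containing a vertex $v$ is at most
the number of distinct values in the sequence $d(S_1,v) \ge d(S_2,v) \ge \cdots$.
Term $i$ of this sequence is a new value with probability at most $1/i$.
Hence $\E(\sum_j \vol(R_j)) \le 1 + \ln n$.
By Markov's inequality, with probability at least $1/2$ some $j$ has $\vol(R_j) \le 2(1 + \ln n)/K \le 1/h$.
For that $j$, the sets $(X \setminus U_j, W_j, \emptyset)$ satisfy (a), and all three are small because $2/3 + 1/10 < 4/5$.
These two conditions can be checked directly, and tame walks follow this triple for every $j$.
So $O(L)$ independent orders suffice w.h.p.
\end{proof}

\section{Entrywise Solutions for Transient Matrices}
\label{sec:entry}

Theorem~\ref{thm:box} answers ball queries of radius $\poly(L)$.
In Section~\ref{sec:perron} we need much larger radii, and also pushes with small relative error.
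For both purposes, we convert its additive guarantee into a relative one.
We begin by splitting repeatedly at a fixed small scale.

\begin{lemma}
\label{lem:cover}
Let $M$ be a $\kappa$-transient matrix on $X$ with short entries, where $\kappa$ is mild.
In time $\Ot(\vol(X))$, we can w.h.p.\ find $R \le \poly(L)$ and a sequence $\Ccal = (C_1, \ldots, C_k)$ of non-empty sets such that
$\sum_i \vol(C_i) \le 3\vol(X)$, $\tot(N_M(\Ccal)) \le 1/4$, and $d_M(u,v) \le R$ whenever $u$ and $v$ lie in a common $C_i$.
\end{lemma}
\begin{proof}
Let $h \defeq 10 + \lceil\log_{5/4}\vol(X)\rceil$ and $\Lambda \defeq \lceil 6\log\kappa + 2\log(12h\vol(X))\rceil$.
Starting from $Y = X$, apply Lemma~\ref{lem:split} to $M[Y]$.
Drop empty sets, make tight sets leaves, and recurse on small sets.
The ball queries have radius $\poly(L)$, so Lemma~\ref{lem:query} and Theorem~\ref{thm:box} answer each in time $\Ot(\vol(Y))$.

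The tree has depth at most $h$.
So each level, and also the set of leaves, has total volume at most $(1+1/h)^h\vol(X) \le 3\vol(X)$.
This gives the running time, and shows that there are at most $3h\vol(X)$ internal nodes.
Let $\Ccal$ list the leaves from left to right.
The distance bound holds with $R \defeq 14K\Lambda$, since $d_M \le d_{M[Y]}$.

By induction on the tree, a walk that does not follow $\Ccal$ has a contiguous subwalk
that lies in some internal node $Y$ and does not follow the split of $Y$.
For a fixed $Y$, such walks have total weight at most $\kappa \cdot 2^{-\Lambda/2} \cdot \kappa$.
Summing over $Y$ gives at most $1/4$.
\end{proof}

Walks of length 0 have weight 1, so the sets $C_i$ cover $X$.

\begin{lemma}
\label{lem:entry}
Let $M$ be a $\kappa$-transient matrix on $X$ and let $q \ge 0$, both with short entries.
Let $\kappa$ and $\xi \le 1/2$ be mild.
Then w.h.p.\ we can compute a $\xi$-approximation of $x^* \defeq G_Mq$ in time $\Ot(\vol(X))$.
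\end{lemma}
\begin{proof}
The idea is to sweep repeatedly, skipping the sets whose residual is far below the current maximum.
Each sweep halves this maximum.
Since $x^*$ varies little on each set, a set takes part in only a few sweeps.

Take $\Ccal$ and $R$ from Lemma~\ref{lem:cover}, write $G \defeq G_M$, and let $\eta \defeq 1/(4k\kappa)$.
Choose a mild $\zeta \in (0,1)$ so small that
\[ 5\kappa\zeta \cdot kp \le \xi, \quad\text{where } p \defeq \lceil 1 + R + \log(4\kappa/(\eta\zeta))\rceil. \]
This is possible because $p$ grows only logarithmically in $1/\zeta$.

\textbf{Algorithm.}
Start with $x = 0$ and $r = q$. While $r \neq 0$, run the following \emph{phase}.
Let $\theta \defeq \|r\|_\infty$.
For $i = k, \ldots, 1$, skip $C_i$ unless $r_u > \eta\theta$ for some $u \in C_i$, in which case do an approximate push:
\begin{enumerate}
\item With $z^* \defeq G_{M[C_i]}r$, compute $z$ such that $0 \le z \le z^*$ and $\|z^* - z\|_\infty \le \zeta\eta 2^{-R}\theta$.
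\item Add $z$ to $x$, set $r$ to 0 on $C_i$, and add $Mz$ to $r$ outside $C_i$.
Round the changed entries down, with relative error at most $\zeta$.
\item Set to 0 each changed entry $r_v$ that satisfies $r_v \le \zeta x_v$.
\end{enumerate}
The resulting vectors are non-negative and at most those given by an exact push.
Hence neither $x + Gr$ nor $Gr$ ever increases. So throughout a phase,
\begin{equation}
\label{eq:inv}
x + Gr \le x^* \quad\text{and}\quad r \le Gr \le \kappa\theta\one.
\end{equation}
Step 1 can therefore be done in time $\Ot(\vol(C_i))$:
apply Theorem~\ref{thm:box} to $r/(\kappa\theta)$, subtract the error bound, and replace negative entries by 0.
Between pushes, every $v$ has $r_v = 0$ or $r_v > \zeta x_v$.

\textbf{Each phase halves $\theta$.}
Whether $C_i$ is pushed or skipped, the new residual is at most $T_{C_i}r + \eta\theta\one$.
By Lemma~\ref{lem:sweep}, the residual at the end of the phase is at most
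\[ \theta\, T_{\Ccal}\one + \eta\theta\sum_{i=1}^k T_{C_1}\cdots T_{C_{i-1}}\one
\le (\theta/4 + \eta\theta k\kappa)\one = (\theta/2)\one. \]

\textbf{Each push loses little.}
Suppose $C_i$ is pushed because $r_u > \eta\theta$. Then $x^*_u > \eta\theta$ by \eqref{eq:inv}.
Since $Mx^* \le x^*$, Lemma~\ref{lem:dist} gives
\begin{equation}
\label{eq:low}
x^*_v \ge 2^{-R}\eta\theta \quad\text{for all } v \in C_i.
\end{equation}
So $z^* - z \le \zeta x^*$, and hence $M(z^* - z) \le \zeta x^*$.
By \eqref{eq:inv}, rounding costs each vector at most $\zeta x^*$, and step 3 costs $r$ at most $\zeta x^*$.
Compared with an exact push, $x$ thus loses at most $2\zeta x^*$ and $r$ loses at most $3\zeta x^*$.
Lemma~\ref{lem:dist} gives $Gx^* \le \kappa x^*$, so $x + Gr$ decreases by at most $5\kappa\zeta x^*$.
As long as at most $kp$ pushes have been made, we therefore have
\begin{equation}
\label{eq:acc}
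x + Gr \ge (1-\xi)x^* \ge x^*/2.
\end{equation}

\textbf{Each set is pushed at most $p$ times.}
Consider the first $kp+1$ pushes, or all pushes if there are fewer. Before each of them, \eqref{eq:acc} holds.
Suppose $C_i$ is first pushed in a phase with threshold $\theta_0$,
and is pushed in a phase with threshold $\theta$ because $r_v > \eta\theta$.
Just before that push, $x_v < r_v/\zeta \le \kappa\theta/\zeta$.
By \eqref{eq:low}, \eqref{eq:acc}, and \eqref{eq:inv},
\[ 2^{-R}\eta\theta_0 \le x^*_v \le 2(x + Gr)_v \le 4\kappa\theta/\zeta. \]
Since the threshold at least halves in each phase, this can happen in at most $p$ phases.
So each of the $k$ sets accounts for at most $p$ of these pushes, and push number $kp+1$ does not exist.
Every phase makes a push, because the sets cover $X$.
Hence the algorithm stops with $r = 0$, and then $(1-\xi)x^* \le x \le x^*$.

\textbf{Running time.}
The pushes take time $p\sum_i\Ot(\vol(C_i)) = \Ot(\vol(X))$.
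Each push extends the range of exponents by at most $2^{\poly(L)}$, so all numbers stay short.
It remains to avoid spending time on skipped sets.
Keep the residuals in a search tree, and store for each vertex the sorted list of the sets containing it.
During a phase, keep the vertices with $r_v > \eta\theta$ in a priority queue,
keyed by the next set of the sweep that contains them, if any.
The top of the queue identifies the next push, and a push on $C_i$ causes $O(\vol(C_i))$ updates.
Each vertex inserted at the start of a phase is touched by some push of that phase, which pays for the insertion.
\end{proof}

\section{Approximating the Perron Root}
\label{sec:perron}

If $\lambda > \rho(A)$, then $y = G_{A/\lambda}\one$ satisfies $Ay \le \lambda y$, and so certifies an upper bound on $\rho(A)$.
We cannot compute this $y$ directly from Lemma~\ref{lem:entry}, since $\tot(G_{A/\lambda})$ can be exponential in $n$.
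It becomes mild after a suitable scaling, but finding that scaling is the problem we started with.
We resolve this by obtaining the scalings for three overlapping pieces recursively, and then sweeping over the pieces.

\subsection{Improving a Scaling}

Let $M$ be an irreducible matrix on $V$ with short entries.
Let $\sigma > 1$ be a short number such that $\min(\sigma - 1, 1)$ is mild, and suppose that
\begin{equation}
\label{eq:promise}
M\one \le \sigma^2\one \quad\text{and}\quad \rho(M) \le \sigma^{-2}.
\end{equation}
Our goal is to find $y > 0$ with $My \le \sigma y$.

Let $\mu$ be the smallest positive entry of $M$.
Let $\Lambda_0 \ge \max(1, n\log(1/\mu))$ be a power of two with $\log\Lambda_0 \le \poly(L)$. Define
\[ h \defeq 10 + \lceil\log_{5/4}\vol(V)\rceil + \log\Lambda_0, \qquad
\gamma \defeq \frac{\min(\sigma-1,1)}{h}, \qquad \kappa \defeq \frac{4n}{\gamma}, \]
and let $K$ be as in Lemma~\ref{lem:split}. We use the matrices
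\[ P \defeq M/\sigma^3 \qquad\text{and}\qquad M_t \defeq (1 + t\gamma)M \quad (0 \le t \le h). \]
The row sums of $P$ are at most $1/\sigma$, and $n/(1 - 1/\sigma) \le \kappa$. So $P$ is $\kappa$-transient.
Also, $M_t \le \sigma M = \sigma^4P$.
We will compute splits using $P$, and sum walks using $M_t$.

Let $z$ be the Perron vector of $M$, which appears only in the analysis.
By \eqref{eq:promise}, $Pz \le z$ and $M_tz \le z/\sigma$.
Say that $X$ has \emph{spread} at most $D$ if $z_v \le 2^Dz_u$ for all $u,v \in X$.
For such a set, comparing $\one$ with the restriction of $z$ to $X$ gives
\begin{equation}
\label{eq:decay}
M_t[X]^{\ell}\,\one \le 2^D\sigma^{-\ell}\,\one \quad\text{for all } \ell \ge 0.
\end{equation}

The next lemma is the main step. Note that its number of repetitions does not depend on $D$.

\begin{lemma}
\label{lem:key}
Assume \eqref{eq:promise}. Let $\Lambda \ge 6\log\kappa$, and let $X$ have spread at most $D \defeq 28K\Lambda$.
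Let $(X_1,X_2,X_3)$ be given by Lemma~\ref{lem:split} for $P[X]$, and let $\Ccal$ be this triple repeated $504K$ times. Then
\begin{enumerate}
\item every tight $X_i$ has spread at most $D/2$;
\item $N_{M_t[X]}(\Ccal)\one \le (\gamma/32)\one$ for all $0 \le t \le h$.
\end{enumerate}
\end{lemma}
\begin{proof}
The restriction of $z$ to $X$ satisfies $P[X]z \le z$.
So for $u$ and $v$ in a tight set, Lemma~\ref{lem:dist} gives $2^{-14K\Lambda}z_v \le z_u$. This is part 1.

For part 2, we control long walks using the spread, and short walks by comparison with $P$.
Fix a starting vertex, and call a walk in $X$ of length $\ell$ \emph{long} if $\sigma^{\ell} \ge 2^{2D}$.
By \eqref{eq:decay}, the long walks have total $M_t$-weight at most
\[ \frac{2^D \cdot 2^{-2D}}{1 - 1/\sigma} \le \kappa 2^{-D}. \]
The $M_t$-weight of any other walk is at most $\sigma^{4\ell} \le 2^{8D}$ times its $P$-weight.
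By Lemmas \ref{lem:sweep} and \ref{lem:split}, the walks that do not follow $\Ccal$ have total $P$-weight at most
$2^{-504K\Lambda/2} = 2^{-9D}$.
Hence the required row sum is at most $\kappa 2^{-D} + 2^{-D} \le 2\kappa^{-5} \le \gamma/32$,
where we used $D \ge 6\log\kappa$ and $\kappa \ge 8/\gamma$.
\end{proof}

\begin{lemma}
\label{lem:improve}
Given $M$ and $\sigma$ as above with $M\one \le \sigma^2\one$,
there is an $\Ot(m)$-time algorithm that either returns $y > 0$ with $My \le \sigma y$ or reports failure.
If $\rho(M) \le \sigma^{-2}$, then w.h.p.\ it does not report failure.
\end{lemma}
\begin{proof}
First assume \eqref{eq:promise}.
We describe a recursive procedure with arguments $(X,\Lambda,t)$, where $t$ is the depth of the call,
$\Lambda$ is a power of two, and $X$ has spread at most $D \defeq 28K\Lambda$.
It returns a $(\gamma/10)$-approximation $y$ of $y^* \defeq G_{M_t[X]}\one$, rounded to $O(\log(1/\gamma))$ significant bits.
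Since $M_t[X]y^* \le y^*$, this output satisfies
\begin{equation}
\label{eq:cert}
M_t[X]\,y \le \frac{1 + \gamma/10}{1 - \gamma/10}\,y \le (1 + \gamma/4)\,y.
\end{equation}
The first call is $(V,\Lambda_0,0)$. Its spread condition holds by \eqref{eq:spread}, as $Mz \le z$.

\textbf{Base case: $\Lambda < 6\log\kappa$.}
Here $D \le \poly(L)$, and $M_t[X]$ is $(2^D\kappa)$-transient by \eqref{eq:decay}.
Since $y^* \ge \one$, the additive guarantee of Theorem~\ref{thm:box} suffices.

\textbf{Recursive case: $\Lambda \ge 6\log\kappa$.}
Apply Lemma~\ref{lem:split} to $P[X]$.
By Lemma~\ref{lem:query}, each ball query takes one call to Lemma~\ref{lem:entry} on $P[X]$ or its transpose.
For each non-empty $X_i$, call $(X_i,\Lambda,t+1)$ if it is small, and $(X_i,\Lambda/2,t+1)$ if it is tight.
The spread conditions hold by Lemma~\ref{lem:key}.
Let $y^{(i)}$ be the vector returned. By \eqref{eq:cert} and $1 + (t+1)\gamma \le 2$,
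\[ M_t[X_i]\,y^{(i)} \le (1 - \gamma/2)\,M_{t+1}[X_i]\,y^{(i)} \le (1 - \gamma/4)\,y^{(i)}. \]
So the scaling $H_i \defeq \scl{M_t[X_i]}{y^{(i)}}$ is $\kappa$-transient.
If $Y_i$ is the diagonal matrix of $y^{(i)}$, then $G_{M_t[X_i]} = Y_iG_{H_i}Y_i^{-1}$.
Diagonal matrices preserve relative errors.
Hence Lemma~\ref{lem:entry} lets us push on $X_i$, for the matrix $M_t[X]$,
with any mild relative error in time $\Ot(\vol(X))$.

Now sweep over the sequence $\Ccal$ of Lemma~\ref{lem:key}, starting from $(x,r) = (0,\one)$.
By Lemmas \ref{lem:sweep} and \ref{lem:key}, and since $y^* \ge \one$,
an exact sweep gives a $(\gamma/32)$-approximation of $y^*$.
The sweep is a composition of $O(K)$ non-negative linear maps.
So relative error $\xi$ in each solve and each rounding changes its result by a factor of $(1 \pm \xi)^{O(K)}$.
Taking $\xi$ to be a small constant multiple of $\gamma/K$ makes this error, including the final rounding, at most $\gamma/32$.
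The result is a $(\gamma/10)$-approximation of $y^*$.

\textbf{Running time.}
Every recursive call either multiplies the volume by at most $4/5$ or halves $\Lambda$, so the depth is at most $h$.
Each level has total volume at most $(1+1/h)^h\vol(V) \le 3\vol(V)$.
A call on $X$ takes time $\Ot(\vol(X))$ apart from its recursive calls. The total is $\Ot(m)$.

By \eqref{eq:cert}, the first call returns $y$ with $My \le (1+\gamma/4)y$, whereas $\sigma \ge 1+\gamma$.
So $y$ passes a test of $My \le \sigma y$ in which sums are rounded up with relative error at most $\gamma/4$.
When $\rho(M)$ is arbitrary, we run the same procedure within the same resource bounds,
and report failure unless it returns a positive vector that passes this test.
\end{proof}

\subsection{A Nearly Optimal Scaling}

\begin{lemma}
\label{lem:upper}
Let $A$ be as in Theorem~\ref{thm:perron}, and let $\delta \in (0,1)$ with $\log(1/\delta) = O(L)$.
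In time $\Ot(m)$, we can w.h.p.\ find a short $\lambda \le (1+\delta)\rho(A)$ and $y > 0$ with short entries such that $Ay \le \lambda y$.
\end{lemma}
\begin{proof}
We maintain $y$, $\lambda$, and $\lambda'$ such that $Ay \le \lambda y$ and $\lambda' \le \rho(A)$.
Initially, $y = \one$, $\lambda$ is $n$ times the largest entry of $A$, and $\lambda'$ is its smallest positive entry.

While $\lambda/\lambda' > 1+\delta$, choose an $O(L)$-bit float $\sigma$ with $\sigma^5 \le \lambda/\lambda' \le \sigma^{10}$,
and apply Lemma~\ref{lem:improve} to $M \defeq (\sigma^2/\lambda)\scl{A}{y}$.
If it returns a vector, multiply $y$ entrywise by that vector and replace $\lambda$ by $\lambda/\sigma$.
If it reports failure, then w.h.p.\ $\rho(A) > \lambda/\sigma^4 \ge \sigma\lambda'$, and we replace $\lambda'$ by $\sigma\lambda'$.

Each iteration multiplies $\log(\lambda/\lambda')$ by at most $9/10$.
This quantity is initially at most $2^{O(L)}$, so there are $O(L)$ iterations.
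By \eqref{eq:spread}, the ratios between entries of $y$ are always at most $2^{2^{O(L)}}$.
So in every iteration, we can take $\log\Lambda_0$, $h$, and $\log(1/\gamma)$ to be $O(L)$.
The returned vectors thus obey a common $\poly(L)$ bound on their bit length, and products of $O(L)$ of them are short.
\end{proof}

\subsection{A Two-Sided Certificate}

The vector of Lemma~\ref{lem:upper} may have $(Ay)_i$ far below $\lambda y_i$ for some $i$.
We repair this by computing one well-chosen column of a resolvent.

\begin{proof}[Proof of Theorem~\ref{thm:perron}]
Let $\delta$ be a power of two with $\eps/(80n) < \delta \le \eps/(40n)$, and take $\lambda$ and $y$ from Lemma~\ref{lem:upper}.
Let $M \defeq \scl{A}{y}/((1+\delta)\lambda)$ and $G \defeq G_M$.
The row sums of $M$ are at most $1/(1+\delta)$, so $M$ is $(2n/\delta)$-transient.
Also, $\rho(M) \ge (1+\delta)^{-2} \ge 1 - 2\delta$.

The largest column sum of $G$ is at least $\rho(G) = 1/(1-\rho(M)) \ge 1/(2\delta)$.
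Use Lemma~\ref{lem:entry} to get a $(1/3)$-approximation of $G^T\one$, and let $v$ index its largest entry.
Then column $v$ of $G$ has sum at least $1/(4\delta)$.
Since $M\one \le \one$, Lemma~\ref{lem:dist} gives $F_M(u,v) \le 1$, so $G(u,v) = F_M(u,v)G(v,v) \le G(v,v)$ for all $u$.
Therefore $G(v,v) \ge 1/(4n\delta)$.

Let $w \defeq G\one_{\{v\}}$, which is positive by irreducibility. Since $Mw = w - \one_{\{v\}}$, we get
\[ (1 - 4n\delta)\,w \le Mw \le w. \]
Compute a $\delta$-approximation $\widehat{w}$ of $w$ using Lemma~\ref{lem:entry}, and let $\widehat{y}_i \defeq y_i\widehat{w}_i$.
The ratios $(A\widehat{y})_i/\widehat{y}_i = (1+\delta)\lambda(M\widehat{w})_i/\widehat{w}_i$
differ from one another by a factor of at most
\[ \left(\frac{1+\delta}{1-\delta}\right)^2\frac{1}{1-4n\delta} \le \frac{1}{1-6n\delta} \le 1 + \frac{\eps}{2}. \]
Compute lower and upper bounds on these ratios, with relative error at most $\eps/20$.
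Let $\alpha$ be the least lower bound.
If $\widehat{y} > 0$ and all upper bounds are at most $(1+\eps)\alpha$, output $\alpha$ and $\widehat{y}$. Otherwise, start again.
The output is always correct, and each attempt takes time $\Ot(m)$ and succeeds w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conseq}, parts 1 and 3]
The strongly connected components $C$ of the digraph of $A$ can be found in linear time, and $\rho(A) = \max_C\rho(A[C])$.
Applying Theorem~\ref{thm:perron} to each component with at least two vertices proves part 1.

For part 3, add $\lceil\log(1/g)\rceil$ to $L$.
Theorem~\ref{thm:perron} with accuracy $g$ gives $y > 0$ with $A[C]y \le (1-g^2)y$; for a single vertex, take $y = 1$.
So $\scl{A[C]}{y}$ is $(n/g^2)$-transient, and Lemma~\ref{lem:entry} lets us apply $G_{A[C]}$ with small relative error.
The solution of $x = q + Ax$ is given on $C$ by $G_{A[C]}q'$, where $q'_u \defeq q_u + \sum_{v \notin C}A_{u,v}x_v$.
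Process the components in reverse topological order, with relative error $\eps/(8n)$ in each solve and in each $q'$.
All maps involved are non-negative, so the errors compound to a factor of $(1 \pm \eps/(8n))^{2n}$, which is within $1 \pm \eps$.
\end{proof}

\section{Nash Equilibria in RUC Games}
\label{sec:games}

\subsection{Approximate Nash Equilibrium}

The following lemma is due to Murhekar and Sharma \cite[Section 4.2]{MS}. We include a short proof for completeness.

\begin{lemma}
\label{lem:payoff}
Let $x$ and $y$ be positive probability vectors.
If $\alpha y \le Ay \le \alpha'y$, then $\alpha \le e^{(A)}(f,y) \le \alpha'$ for every strategy $f$.
If $\beta x \le B^Tx \le \beta'x$, then $\beta \le e^{(B)}(x,f') \le \beta'$ for every strategy $f'$.
\end{lemma}
\begin{proof}
Let $p_{t,i}$ be the probability, under $(f,y)$, that round $t$ is reached and the max player chooses $i$ in it.
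The min player's action in round $t$ is independent of this event.
So $e^{(A)}(f,y) = \sum_{t,i}p_{t,i}(Ay)_i$, and the probability that the game ends is $\sum_{t,i}p_{t,i}y_i$.
The latter equals 1, since every round ends the game with probability at least $\min_i y_i > 0$.
This proves the first claim, and the second is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Apply Theorem~\ref{thm:perron} to $A$ and to $B^T$, obtaining $(\alpha,y)$ and $(\beta,x)$.
The guarantees are unchanged when $x$ and $y$ are normalized to sum to 1.
By Lemma~\ref{lem:payoff}, for all strategies $f$ and $f'$,
\[ e^{(A)}(f,y) \le (1+\eps)\alpha \le (1+\eps)e^{(A)}(x,y), \qquad
e^{(B)}(x,f') \ge \beta \ge \frac{e^{(B)}(x,y)}{1+\eps}. \qedhere \]
\end{proof}

\subsection{Distance to the Exact Equilibrium}

We use the eigenvalue formula for Kemeny's constant (see \cite{Hunter}).
Consider an irreducible Markov chain with stationary distribution $\pi$ and eigenvalues $1, \lambda_2, \ldots, \lambda_n$.
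Let $t_{i,j}$ be the expected time to hit $j$ from $i$, with $t_{i,i} = 0$.
Then $\sum_j\pi_jt_{i,j} = \sum_{k=2}^n 1/(1-\lambda_k)$ for every $i$.

\begin{lemma}
\label{lem:forward}
Let $A$ be irreducible, with Perron vector $y^*$ and $\gap(A) \ge g$.
Let $y$ be a positive probability vector with $\alpha y \le Ay \le (1+\delta)\alpha y$.
If $s \defeq \delta n^2/g \le 1/4$, then $y$ is a $4s$-approximation of $y^*$.
\end{lemma}
\begin{proof}
The matrix $Q \defeq \scl{A}{y^*}/\rho(A)$ is stochastic and irreducible.
Let $u_i \defeq y_i/y^*_i$. Since $\alpha \le \rho(A) \le (1+\delta)\alpha$, we have $|Qu - u| \le \delta u$.
Choose a state $j$ whose stationary probability under $Q$ is at least $1/n$.
The formula above gives $t_{i,j} \le n^2/g$ for all $i$.

In each step of the chain, the conditional expected change in $u$ is at most $\delta\max u$ in absolute value.
Running the chain from $i$ until it hits $j$ therefore gives $|u_i - u_j| \le s\max u$.
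So $\max u - \min u \le 2s\max u$.
Both $y$ and $y^*$ sum to 1, so $\min u \le 1 \le \max u$.
Hence $\max u \le 1/(1-2s) \le 2$, and $|u_i - 1| \le 4s$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conseq}, part 2]
Apply Theorem~\ref{thm:perron} with accuracy $\delta \defeq \eps g/(8n^2)$.
By Lemma~\ref{lem:forward}, the normalized output is an $(\eps/2)$-approximation of the Perron vector.
It suffices to carry out the normalization with relative error $\eps/4$.
\end{proof}

\section{Discussion}

We showed that approximate equilibria of irreducible RUC games, and Perron roots of arbitrary non-negative matrices,
can be computed in nearly linear time with polylogarithmic dependence on the accuracy.
Neither the spectral gap nor the range of the Perron vectors affects these bounds.
The gap enters only if one asks to be close to the exact equilibrium strategies, and then only through its logarithm.

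Several questions remain.
We made no attempt to optimize the degree of the polynomial in $L$, and the algorithm is not practical as stated.
We do not know a deterministic algorithm with the same guarantee.
Finally, Murhekar and Sharma proposed letting a general collision matrix decide which pairs of actions end the game.
It would be interesting to determine which collision matrices still admit nearly linear time algorithms.

\end{document}
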